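\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,parskip}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\verts}[1]{\mathcal{V}_{#1}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\aff}{\mathsf{aff}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\defi}{\stackrel{\mathrm{\scriptscriptstyle def}}{=}}
\newcommand{\toproof}[1]{{\normalfont[\hyperref[#1]{$\downarrow$}]}}
\let\epsilon\varepsilon

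\title{The Pyramidal Width of Product Polytopes\\ via a Single Away Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Iommazzo, Mart\'inez-Rubio, Criado, Wirth and Pokutta that the \emph{pyramidal width} of a product of polytopes satisfies $\delta_{\mP\times\mQ}^{-2}=\delta_{\mP}^{-2}+\delta_{\mQ}^{-2}$. Earlier proofs introduce an affine version of the width, show that it equals the original one, and then combine separating functionals. We work directly with convex combinations of vertices. One away step bounds the weight that a combination places outside a face, and the Cauchy--Schwarz inequality adds up these bounds over the factors. The same argument proves the extension by Pe\~na and Wirth to local widths and general norms.
\end{abstract}

\section{Introduction}\label{s:intro}

Frank-Wolfe (FW) algorithms minimize a smooth convex function over a polytope $\mP$ by calling a linear minimization oracle and forming convex combinations of the vertices it returns. The Away Frank-Wolfe variant \cite{Wol70,GM86} may also remove weight from a vertex $v$ of the current combination, through an \emph{away step}
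\begin{equation}\label{eq:away}
x\mapsto x+\epsilon(x-v). \tag{AS}
\end{equation}
For strongly convex objectives this variant converges linearly, and the polytope enters the rate through the ratio of its \emph{pyramidal width} $\delta_\mP$ to its diameter \cite{LJ15,PR19}.

Problems with several independently constrained blocks of variables have a Cartesian product as their feasible set, so one wants to know the width of a product from the widths of its factors. The main theorem of Iommazzo et al.\ \cite[Theorem 4.5]{IMC26} gives the exact answer:
\begin{equation}\label{eq:two}
\delta_{\mP\times\mQ}=\frac{\delta_\mP\,\delta_\mQ}{\sqrt{\delta_\mP^2+\delta_\mQ^2}}.
\end{equation}
Pe\~na and Wirth \cite[Theorem 3.1]{PW26} have since extended it to local widths and general norms.

The upper bound in \eqref{eq:two} comes from an explicit pair of points, and the difficulty lies in the lower bound. Both papers prove the latter in two stages. First, they show that the width is unchanged when faces are replaced by their affine hulls. This requires choosing a separating facet of an extremal face, a vertex off that facet, and the point where a segment crosses the facet's affine hull. Second, they take an optimal separating functional in each factor, rescale and assemble these functionals, and verify that the result separates in the product.

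We replace the first stage by one arbitrarily small step \eqref{eq:away}, and the second by the observation that a vertex outside a product face is outside it in at least one block.

\paragraph{Contributions}
\begin{itemize}
\item We prove \eqref{eq:two} for any number of factors, of arbitrary dimensions, directly from the definition (Theorem~\ref{thm:product}). The proof uses no auxiliary width, separating functional, duality or induction. Its only lemma is proved here, and the whole argument is contained in Appendix~\ref{a:pw}.
\item We show that the same proof gives the theorem of \cite{PW26} (Proposition~\ref{prop:local}). The affine characterization of the width, on which the earlier proofs depend, becomes a by-product (Corollary~\ref{cor:affine}).
\end{itemize}
The statements are known, and the construction for the upper bound is that of \cite{IMC26}. Our contribution is the proof of the lower bound.

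\section{Other related work}\label{s:literature}

\paragraph{Polytope condition numbers.}
The pyramidal width is due to Lacoste-Julien and Jaggi \cite{LJ15}. Pe\~na and Rodr\'iguez \cite{PR19} identified it with the \emph{facial distance}, which serves as its definition in \cite{IMC26} and here. Local versions appear in \cite{PR19,WPP26}, and Deza et al.\ \cite{DMPW26} determine the largest ratio of width to diameter in each dimension.

\paragraph{Bounding weights by distances.}
Estimates of the weight that must be moved to turn one convex combination into another go back to Garber and Hazan \cite{GH16}. Garber \cite[Lemma 2]{Gar26} gives one for product polytopes, in terms of the dimensions of faces. Closest to our work, Gutman and Pe\~na \cite[Proposition 1]{GP18} show that if $q\in\mP$ has weights $\lambda$ on the vertices, then every $p\in\mP$ has weights $\mu$ with $\delta_\mP\norm{\lambda-\mu}_1\le 2\norm{p-q}$. This implies Lemma~\ref{lem:weight}, so the inequality in that lemma should be credited to them. Their proof uses linear programming duality followed by a second extremal argument. We need only the weaker inequality, and prove it without their result.

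\paragraph{Scaling about a vertex.}
Moving two points along the lines that join them to a vertex of a face is an idea from \cite[Lemma 4.3]{IMC26}, and it is written as a contraction in \cite[Lemma 3.3]{PW26}. There, the vertex and the ratio must be selected so as to reach the affine hull of a suitable facet. We expand instead, and stay within the same face. Any vertex of the face with positive weight and any small enough step will do.

\section{Notation and Preliminaries}\label{s:preliminaries}

All polytopes whose width we consider have at least two vertices. They need not be full-dimensional. We write $\verts{\mP}$ for the vertex set of $\mP$. Faces are nonempty, $\mP$ counts as a face of itself, and all other faces are \emph{proper}. For a proper face $F$, set $\mP^F\defi\conv(\verts{\mP}\setminus F)$. Norms and distances are Euclidean, except in Section~\ref{s:local} and Appendix~\ref{a:local}. We let $[k]\defi\{1,\dots,k\}$, and write $x=(x^1,\dots,x^k)$ for the blocks of a point in a product.

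A \emph{weight vector} of $\mP$ is a nonnegative vector $\lambda=(\lambda_v)_{v\in\verts{\mP}}$ whose entries sum to one. The point it represents and its \emph{weight outside} a face $F$ are
\[
q_\lambda\defi\sum_{v\in\verts{\mP}}\lambda_v v
\qquad\text{and}\qquad
t_F(\lambda)\defi\sum_{v\in\verts{\mP}\setminus F}\lambda_v .
\]
The weight vector concentrated on a vertex $v$ is denoted by $e_v$.

We use two textbook facts, see, e.g., \cite{Zie95}.
\begin{itemize}
\item[(F1)] Each point of a polytope lies in the relative interior of the smallest face containing it.
\item[(F2)] The faces of $\prod_{i\in[k]}\mP_i$ are the sets $\prod_{i\in[k]}F_i$ with $F_i$ a face of $\mP_i$. In particular, its vertices are the tuples of vertices of the factors.
\end{itemize}

\section{Conditioning of Product Polytopes}\label{s:conditioning}

This section states the results, and the arrows link to their proofs. We begin with the definition used in \cite{IMC26}.

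\begin{definition}[\textbf{Pyramidal width \cite{PR19}}]\label{def:width}
The pyramidal width of a polytope $\mP$ is
\[
\delta_\mP\defi\min\bigl\{\dist(F,\mP^F): F\text{ is a proper face of }\mP\bigr\}.
\]
\end{definition}

The width is positive, since $F$ and $\mP^F$ are disjoint compact sets. By definition, a convex combination with \emph{all} of its weight outside $F$ is at distance at least $\delta_\mP$ from $F$. The lemma says that a fraction of the weight forces the same fraction of the distance.

\begin{lemma}[\textbf{Weight outside a face}]\toproof{a:pw}\label{lem:weight}
For every face $F$ of a polytope $\mP$, every $p\in F$ and every weight vector $\lambda$ of $\mP$,
\[
\delta_\mP\,t_F(\lambda)\le\norm{p-q_\lambda}.
\]
\end{lemma}

The reason is that an away step from a vertex of $F$, applied to both $p$ and $q_\lambda$, multiplies the two sides by $1+\epsilon$. It would therefore make a worst violation worse. Applying the lemma once in each block gives the lower bound in the product formula.

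\begin{theorem}[\textbf{Product formula \cite{IMC26}}]\toproof{a:pw}\label{thm:product}
Let $\mP_i\subseteq\R^{n_i}$, for $i\in[k]$, be polytopes and let $\mP\defi\prod_{i\in[k]}\mP_i$. Then
\[
\frac{1}{\delta_\mP^2}=\sum_{i\in[k]}\frac{1}{\delta_{\mP_i}^2}.
\]
\end{theorem}

For $k=2$ this is \eqref{eq:two}. It also gives $\delta_\mP\ge k^{-1/2}\min_{i\in[k]}\delta_{\mP_i}$, which is the geometric input to the linear rate in \cite[Proposition 4.8]{IMC26}.

The next corollary is not used in any of our proofs. We include it to relate Lemma~\ref{lem:weight} to the earlier approach.

\begin{corollary}[\textbf{Affine characterization \cite{IMC26}}]\label{cor:affine}
The minimum of $\dist(\aff(F),\mP^F)$ over the proper faces $F$ of $\mP$ equals $\delta_\mP$.
\end{corollary}
\begin{proof}
The minimum is at most $\delta_\mP$ because $F\subseteq\aff(F)$. Conversely, take $a\in\aff(F)$, $b\in\mP^F$, and $c$ in the relative interior of $F$. For small $t>0$, the point $(1-t)c+ta$ lies in $F$, while $(1-t)c+tb$ has a representation with weight $t$ outside $F$. Lemma~\ref{lem:weight} gives $t\delta_\mP\le t\norm{a-b}$.
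\end{proof}

One can also deduce the lemma from the corollary. The advantage of stating it with weights is that it has a direct proof and can be summed over blocks as it stands.

\subsection{Local Widths and General Norms}\label{s:local}

Given any norm and a face $H$ of $\mP$, the \emph{local width} $\delta_\mP(H)$ is the minimum in Definition~\ref{def:width} restricted to the proper faces of $\mP$ contained in $H$. A norm $N$ on $\R^k$ is \emph{monotone} if $N(a)\le N(b)$ whenever $|a_i|\le|b_i|$ for all $i$. We write $N^*(a)\defi\max_{N(s)=1}\langle a,s\rangle$.

\begin{proposition}[\textbf{General product formula \cite{PW26}}]\toproof{a:local}\label{prop:local}
Equip each $\R^{n_i}$ with a norm, and their product with $\norm{x}\defi N(\norm{x^1},\dots,\norm{x^k})$ for a monotone norm $N$. Let $H_i$ be a face of a polytope $\mP_i\subseteq\R^{n_i}$, and set $\mP\defi\prod_{i\in[k]}\mP_i$ and $H\defi\prod_{i\in[k]}H_i$. Then
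\[
\frac{1}{\delta_\mP(H)}=N^*\left(\frac{1}{\delta_{\mP_1}(H_1)},\dots,\frac{1}{\delta_{\mP_k}(H_k)}\right).
\]
\end{proposition}

\section{Conclusion}

The pyramidal width is the least distance from a face per unit of weight placed outside it. In a product, a unit of weight outside a face has to be shared among the blocks, and a share $t_i$ costs a distance of at least $t_i\delta_{\mP_i}$ in block $i$. The product formula is the cost of the cheapest way to share it, both in the Euclidean setting and for local widths in general norms.

\begin{thebibliography}{DMPW26}

\bibitem[DMPW26]{DMPW26}
A.~Deza, D.~Mart\'inez-Rubio, J.~Pe\~na, and E.~Wirth.
Facial distance and diameter. arXiv:2609.32440, 2026.

\bibitem[Gar26]{Gar26}
D.~Garber.
Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243, 2026.

\bibitem[GH16]{GH16}
D.~Garber and E.~Hazan.
A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization.
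\emph{SIAM Journal on Optimization} 26(3):1493--1528, 2016.

\bibitem[GM86]{GM86}
J.~Gu\'elat and P.~Marcotte.
Some comments on Wolfe's `away step'.
\emph{Mathematical Programming} 35:110--119, 1986.

\bibitem[GP18]{GP18}
D.~H.~Gutman and J.~Pe\~na.
The condition of a function relative to a polytope. arXiv:1802.00271, 2018.

\bibitem[IMC+26]{IMC26}
G.~Iommazzo, D.~Mart\'inez-Rubio, F.~Criado, E.~Wirth, and S.~Pokutta.
Linear convergence of the Frank-Wolfe algorithm over product polytopes.
\emph{AISTATS}, PMLR 300:1063--1071, 2026. Statement numbers refer to arXiv:2505.11259, 2025.

\bibitem[LJ15]{LJ15}
S.~Lacoste-Julien and M.~Jaggi.
On the global linear convergence of Frank-Wolfe optimization variants.
\emph{Advances in Neural Information Processing Systems} 28:496--504, 2015.

\bibitem[PR19]{PR19}
J.~Pe\~na and D.~Rodr\'iguez.
Polytope conditioning and linear convergence of the Frank-Wolfe algorithm.
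\emph{Mathematics of Operations Research} 44(1):1--18, 2019.

\bibitem[PW26]{PW26}
J.~Pe\~na and E.~Wirth.
Calculus of the facial distance. arXiv:2608.28971, 2026.

\bibitem[Wol70]{Wol70}
P.~Wolfe.
Convergence theory in nonlinear programming.
In \emph{Integer and Nonlinear Programming}, North-Holland, 1970.

\bibitem[WPP26]{WPP26}
E.~Wirth, J.~Pe\~na, and S.~Pokutta.
Fast convergence of Frank-Wolfe algorithms on polytopes.
\emph{Mathematics of Operations Research} 51(2):1463--1485, 2026.

\bibitem[Zie95]{Zie95}
G.~M.~Ziegler.
\emph{Lectures on Polytopes}. Springer, 1995.

\end{thebibliography}

\clearpage
\appendix
\section{Proofs}

\subsection{Pyramidal width}\label{a:pw}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:weight}}]
Choose a face $F$, a point $p\in F$ and a weight vector $\lambda$ that maximize
\[
E\defi\delta_\mP\,t_F(\lambda)-\norm{p-q_\lambda}.
\]
The maximum exists because there are finitely many faces, and for each of them $(p,\lambda)$ ranges over a compact set. Shrinking $F$ cannot decrease $t_F(\lambda)$, so by (F1) we may assume that $p$ is in the relative interior of $F$.

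Suppose that $E>0$. Then some vertex $v\in F$ has $\lambda_v>0$, since otherwise $t_F(\lambda)=1$ and $q_\lambda\in\mP^F$, which gives $E\le0$ by Definition~\ref{def:width}. Take an away step from $v$:
\[
p'\defi p+\epsilon(p-v),\qquad \lambda'\defi\lambda+\epsilon(\lambda-e_v).
\]
For small $\epsilon>0$, we have $p'\in F$ because $p$ is relatively interior, and $\lambda'$ is a weight vector because $\lambda_v>0$. Moreover,
\[
p'-q_{\lambda'}=(1+\epsilon)(p-q_\lambda),\qquad t_F(\lambda')=(1+\epsilon)\,t_F(\lambda).
\]
So $(F,p',\lambda')$ has value $(1+\epsilon)E>E$, contradicting maximality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:product}}]
Write $\delta_i\defi\delta_{\mP_i}$ and $\delta\defi(\sum_i\delta_i^{-2})^{-1/2}$. We show that $\delta_\mP=\delta$.

\emph{Upper bound} (as in \cite{IMC26}). For each $i$, choose a proper face $F_i$ of $\mP_i$ and points $p^i\in F_i$ and $q^i\in\mP_i^{F_i}$ at distance $\delta_i$. Let $F\defi\prod_iF_i$, and let $z_i$ be the point $p=(p^1,\dots,p^k)$ with its $i$-th block replaced by $q^i$. Then $z_i$ is a convex combination of vertices of $\mP$ whose $i$-th block is outside $F_i$, so $z_i\in\mP^F$. The numbers $t_i\defi\delta^2/\delta_i^2$ sum to one, and hence
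\[
\delta_\mP^2\le\Bigl\|p-\sum_it_iz_i\Bigr\|^2=\sum_it_i^2\delta_i^2=\delta^2 .
\]

\emph{Lower bound.} Let $F$ be any proper face of $\mP$. By (F2), $F=\prod_iF_i$, where we allow $F_i=\mP_i$. Take $p\in F$ and $q\in\mP^F$, and write $q=\sum_v\lambda_vv$ as a convex combination of vertices outside $F$. Let $t_i$ be the total weight of those $v$ with $v^i\notin F_i$. Each $v$ is counted for at least one $i$, so $\sum_it_i\ge1$. Also, $q^i=\sum_v\lambda_vv^i$ is a convex combination of vertices of $\mP_i$ with weight $t_i$ outside $F_i$. Lemma~\ref{lem:weight} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:chain}
1\le\sum_it_i\le\sum_i\frac{\norm{p^i-q^i}}{\delta_i}\le\frac{\norm{p-q}}{\delta}.
\end{equation}
Thus $\delta_\mP\ge\delta$.
\end{proof}

\subsection{Local widths and general norms}\label{a:local}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:local}}]
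The proof of Lemma~\ref{lem:weight} uses only continuity and homogeneity of the norm, and it never enlarges the face. Running it in $\mP_i$, with the maximum restricted to faces $F_i\subseteq H_i$, therefore proves the lemma for these faces with the constant $\delta_i\defi\delta_{\mP_i}(H_i)$. Set $\delta\defi1/N^*(1/\delta_1,\dots,1/\delta_k)$.

For the upper bound, choose $s\in\R^k$ with $N(s)=1$ and $\sum_is_i/\delta_i=1/\delta$. We may take $s\ge0$, because replacing each $s_i$ by $|s_i|$ preserves $N(s)$ and does not decrease the sum. Construct $p$ and $z_1,\dots,z_k$ as in Appendix~\ref{a:pw}, from faces $F_i\subseteq H_i$ that attain $\delta_i$. The nonnegative numbers $t_i\defi\delta s_i/\delta_i$ sum to one, so
\[
\delta_\mP(H)\le\Bigl\|p-\sum_it_iz_i\Bigr\|=N(t_1\delta_1,\dots,t_k\delta_k)=N(\delta s)=\delta.
\]
For the lower bound, a proper face $F=\prod_iF_i$ of $\mP$ contained in $H$ has $F_i\subseteq H_i$ for all $i$. Hence \eqref{eq:chain} holds as written for all $p\in F$ and $q\in\mP^F$, its last inequality now following from the definition of $N^*$. Thus $\delta_\mP(H)\ge\delta$.
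\end{proof}

\end{document}
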